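\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{The price of monotonicity in streaming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform shares the subscriptions of $m$ users among $n$ artists in proportion to a popularity index. Under symmetry and budget balance, only the egalitarian index never falls when streams increase. We determine how far budget balance must be relaxed for such a monotonic index to yield rewards in the core. We construct one whose total always lies between $m$ and $n!\,m$, and we prove that no factor smaller than $n!$ works for all $m$. For $m\geq n$, the $n$-th root of the best factor is $\min\{n,1+\ln(m/n)\}$, up to absolute constant factors. We also keep budget balance and relax monotonicity instead. Among indices with rewards in the core, the least worst-case cumulative loss of artists is, at each problem, an explicit sum of harmonic terms. Attaining it requires the Shapley rewards.
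\end{abstract}

\section{Introduction}

Music streaming platforms pay artists in two steps. They first credit each artist with a number of points, typically one per stream. They then convert points into money, at the rate that exhausts the revenue. With one point per stream (the pro-rata method), points are never withdrawn as the month goes by. But the rate can become arbitrarily small, and a group of artists can end up with less than what its exclusive listeners paid. This paper asks how stable the rate can be if points are never withdrawn and no group is underpaid in that way.

We work in the model of Berganti\~{n}os and Moreno-Ternero (2025a), where points are given by a popularity \textbf{index} computed from the matrix of streams. The requirement that no group be underpaid is their axiom of \textit{core selection}.\footnote{Sharing methods for streaming are also compared by Alaei et al. (2022) and Gon\c{c}alves-Dosantos et al. (2025). Cores of streaming games are studied by Schlicher et al. (2023) and Dietzenbacher et al. (2026).} Berganti\~{n}os and Moreno-Ternero (2026) have recently studied monotonicity axioms in this model. \textit{Overall monotonicity} says that no index falls when streams increase. \textit{User monotonicity} protects only the artists streamed by a user whose streams increase. Their Theorem 3 shows that either axiom, together with \textit{symmetry} and \textit{budget balance} (a fixed rate), singles out the egalitarian index, which ignores streams. Of the four indices they examine, the two that satisfy these monotonicity axioms (pro-rata and egalitarian) violate core selection. The other two (user-centric and Shapley) satisfy core selection.

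Conflicts between monotonicity and solutions related to the core are familiar from cooperative games (e.g., Megiddo, 1974; Young, 1985). For streaming problems, the theorem just mentioned shows that there is a conflict, but we know of no earlier result on its size. We measure it in two ways.

First, we keep monotonicity and relax budget balance. The \textbf{imbalance} of an index is the largest factor by which its total, and hence the rate, can vary for given sets of $n$ artists and $m$ users. Our main result (Theorem \ref{main}) constructs a symmetric index that satisfies overall monotonicity and core selection and has imbalance at most $n!$, whatever the number of users and streams. It also shows that $n!$ is the least bound valid for all $m$, even if symmetry is dropped and only user monotonicity is required. The construction needs new rewards. With three or more artists, no monotonic rescaling of the pro-rata, user-centric or Shapley rewards has imbalance bounded independently of $m$ (Proposition \ref{bench}).

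The factor $n!$ is approached only when users vastly outnumber artists. Theorem \ref{sizes} covers platforms of all sizes, by means of a second construction. When $m\geq n$, the least imbalance is
\[
\Big(\Theta\big(\min\{n,\,1+\ln (m/n)\}\big)\Big)^{n},
\]
and it is never below $2^{\lfloor n/2\rfloor}$. When $m\leq n$, it is $(\Theta(n/m))^{m}$. The implied constants are absolute.

Second, we keep budget balance and relax monotonicity. We add up the decreases in artists' rewards while streams accumulate, along the worst history leading to a given problem. Theorem \ref{loss} gives the exact minimum of this loss among indices satisfying core selection, problem by problem. The Shapley index attains it everywhere, and an index can attain it at a problem only by yielding the Shapley rewards there. Unlike the characterizations in Berganti\~{n}os and Moreno-Ternero (2025b, 2026), this one does not use additivity.

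Some of our tools have precedents. The recursion behind Theorem \ref{main} modifies that of the proportional value (Ortmann, 2000; Feldman, 2002). The index in Theorem \ref{sizes} combines the maximum-likelihood envelope of Shtarkov (1987) with the integration by parts that underlies the Steiner point in nested convex body chasing (Bubeck et al., 2020). Our lower bounds remove one artist at a time, in the spirit of the harmonic lower bound of Borodin et al. (1992). The minimum in Theorem \ref{loss} is, up to an additive constant, the potential of Hart and Mas-Colell (1989). That potential also drives the result of Moulin and Shenker (2001) that the Shapley value minimizes the worst welfare loss in cost sharing.

Section 2 presents the model. Section 3 relaxes budget balance, and Section 4 relaxes monotonicity. Section 5 concludes.

\section{Streaming problems}

Let $N=\{1,\dots,n\}$, with $n\geq 2$, be a set of artists, and let $M=\{1,\dots,m\}$ be a set of users. Each user pays $1$. Except in Remark \ref{additive}, we only compare problems with the same artists and users. We thus fix $N$ and $M$, and identify a \textbf{streaming problem} with a matrix $t=(t_{ij})_{i\in N,j\in M}$ of non-negative integers with no zero column. Entry $t_{ij}$ is the number of times user $j$ streamed artist $i$. Let $\mathcal{P}$ be the set of problems, ordered entry by entry.

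The \textit{list} of user $j$ is $L^{j}(t)=\{i\in N:t_{ij}>0\}$. For each $S\subseteq N$, let
\[
v_t(S)=|\{j\in M:L^j(t)\subseteq S\}|,\qquad c_t(S)=|\{j\in M:L^j(t)\cap S\neq\varnothing\}|.
\]
Thus, $c_t(S)=m-v_t(N\setminus S)$. The number of \textit{fans} of artist $i$ is $f_i(t)=c_t(\{i\})$. Note that $c_t(S)$ and $f_i(t)$ are non-decreasing in $t$, whereas $v_t(S)$ is non-increasing in $t$.

An \textbf{index} is a mapping $I:\mathcal{P}\rightarrow\mathbb{R}_+^N\setminus\{0\}$. Its total per user and its \textbf{rewards} are
\[
g^I(t)=\frac1m\sum_{i\in N}I_i(t)\qquad\text{and}\qquad R^I(t)=\frac{I(t)}{g^I(t)}.
\]
We omit the superscript when the index is clear. The \textbf{pro-rata}, \textbf{user-centric} and \textbf{Shapley} indices are, respectively,
\[
P_i(t)=\sum_{j\in M}t_{ij},\qquad U_i(t)=\sum_{j\in M}\frac{t_{ij}}{\sum_{k\in N}t_{kj}},\qquad Sh_i(t)=\sum_{j:\,i\in L^j(t)}\frac{1}{|L^j(t)|}.
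\]
The \textbf{egalitarian} index gives $m/n$ to each artist. We also use the \textbf{fans} index $f=(f_i)_{i\in N}$.

\begin{example}\label{ex}
Let $n=3$, $m=4$ and
\[
t=\begin{pmatrix}10&10&20&0\\ 10&30&0&0\\ 0&0&0&20\end{pmatrix}.
\]
Then $R^P(t)=(1.6,1.6,0.8)$, $U(t)=(1.75,1.25,1)$, $Sh(t)=(2,1,1)$ and $R^f(t)=(2,\frac43,\frac23)$. The pro-rata and fans indices pay artist $3$ less than the subscription of user $4$, who streams nobody else.
\end{example}

\subsection{Axioms}

The three monotonicity axioms below are due to Berganti\~{n}os and Moreno-Ternero (2026). The first implies the second.

\medskip
\textbf{Overall monotonicity}. If $t\geq t'$, then $I(t)\geq I(t')$.

\medskip
\textbf{User monotonicity}. If $t\geq t'$ and they differ only in column $j$, then $I_i(t)\geq I_i(t')$ for each $i\in L^j(t)$.

\medskip
\textbf{Reciprocal artist monotonicity}. If $t\geq t'$ and they agree in row $i$, then $I_i(t)\leq I_i(t')$ and $I_k(t)\geq I_k(t')$ for each $k\neq i$.

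\medskip
The next axiom guarantees each group of artists the subscriptions of its exclusive listeners.

\medskip
\textbf{Core selection}. For each $t\in\mathcal{P}$ and each $S\subseteq N$, $\sum_{i\in S}R_i(t)\geq v_t(S)$.

\medskip
Applying it to both $S$ and $N\setminus S$ gives
\begin{equation}\label{core}
v_t(S)\leq\sum_{i\in S}R_i(t)\leq c_t(S).
\end{equation}
It holds whenever each subscription is divided within the corresponding list, as with $U$ and $Sh$. We also refer to four standard axioms, each required for all $t\in\mathcal{P}$.

\medskip
\textbf{Budget balance}. $g(t)=1$.

\medskip
\textbf{Symmetry}. If rows $i$ and $k$ of $t$ are equal, then $I_i(t)=I_k(t)$.

\medskip
\textbf{Null artist}. If row $i$ of $t$ is zero, then $I_i(t)=0$.

\medskip
\textbf{Pairwise homogeneity}. If row $i$ of $t$ is $\lambda\geq0$ times row $k$, then $I_i(t)=\lambda I_k(t)$.

\subsection{Imbalance}

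The \textbf{imbalance} of an index is
\[
\beta(I)=\sup_{t,t'\in\mathcal{P}}\frac{g^I(t)}{g^I(t')}\in[1,\infty].
\]
It is unchanged when $I$ is multiplied by a positive constant, and it equals $1$ exactly when some multiple of $I$ is budget balanced. Let $\gamma(n,m)$ be the infimum of $\beta(I)$ over indices satisfying overall monotonicity and core selection. Let $\gamma^u(n,m)$ be the same infimum under user monotonicity and core selection. Then $\gamma^u(n,m)\leq\gamma(n,m)$.

\section{Relaxing budget balance}

We begin with some benchmarks. Paying nothing to null artists costs exactly a factor $n$. Keeping the usual rewards costs an unbounded factor. For reciprocal artist monotonicity, no relaxation of budget balance makes room for core selection.

\begin{proposition}\label{bench}
The following statements hold.

$(a)$ User monotonicity and null artist imply $\beta(I)\geq n$. The fans index satisfies overall monotonicity and null artist, and $\beta(f)=n$.

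$(b)$ Overall monotonicity and pairwise homogeneity imply $\beta(I)=\infty$. This covers each overall monotonic index with $R^I=R^P$ or $R^I=U$.

$(c)$ If $n\geq3$, overall monotonicity and $R^I=Sh$ imply $\beta(I)\geq\sqrt{m+1}$.

$(d)$ If $n\geq3$ and $m\geq2$, no index satisfies reciprocal artist monotonicity and core selection.
\end{proposition}

\begin{proof}
When we describe a problem by its lists, all its positive entries are $1$. Note also that overall monotonicity makes $g$ non-decreasing.

$(a)$ Let all lists be $N$ in $t$, and $\{i\}$ in $t^i$. Changing one column at a time, user monotonicity gives $I_i(t)\geq I_i(t^i)$. By null artist, $I_i(t^i)=m\,g(t^i)$. Hence $g(t)\geq\sum_i g(t^i)$ and $\beta(I)\geq n$. The fans index is non-decreasing, satisfies null artist, and has a total between $m$ and $nm$.

$(b)$ Let each column of $t(a,b)$ be $(a,b,0,\dots,0)$, with $a,b\geq1$. Pairwise homogeneity gives $R_2(t(a,b))=mb/(a+b)$. As $I_2(t(2a,a))\geq I_2(t(a,a))$,
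\[
g(t(2a,2a))\geq g(t(2a,a))\geq\tfrac32\,g(t(a,a)).
\]
Iterating, $g$ is unbounded.

$(c)$ In $t^k$, let the first $k$ users have list $\{1,2,3\}$ and the others list $\{3\}$. For $k\geq 1$, obtain $s^k$ from $t^k$ by giving user $k$ the list $\{1,3\}$. Then $t^{k-1}\leq s^k\leq t^k$, $Sh_1(t^k)=\frac k3$ and $Sh_1(s^k)=\frac k3+\frac16$. As $I_1(t^k)\geq I_1(s^k)$,
\[
g(t^k)\geq\Big(1+\frac1{2k}\Big)g(s^k)\geq\sqrt{\frac{k+1}{k}}\;g(t^{k-1}).
\]
Multiplying over $k=1,\dots,m$ proves the statement.

$(d)$ Suppose both axioms hold. If only row $k$ increases, then $I_i$ is unchanged for each $i\neq k$: apply the monotonicity axiom to $i$ and to a third artist, as Berganti\~{n}os and Moreno-Ternero (2026) do. Now let user $1$ have list $\{1\}$ in $t^1$, $\{2\}$ in $t^2$, and $\{1,2\}$ in $t$. Let all other users have list $\{3\}$. Then $I_3$ is the same in the three problems. By (\ref{core}), $R_3=m-1>0$ in each of them, so $g$ is the same too. Thus $R_1(t)=R_1(t^1)=1$ and $R_2(t)=R_2(t^2)=1$. This contradicts (\ref{core}), because $c_t(\{1,2\})=1$.
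\end{proof}

\bigskip
All our lower bounds on $\gamma^u$ come from the next result.

\begin{proposition}\label{blocks}
Let $I$ satisfy user monotonicity and core selection. Partition $N$ into non-empty sets $A_1,\dots,A_b$ and $M$ into non-empty sets $C_1,\dots,C_b$. Let $k_l=|A_l|$.

$(a)$ $\beta(I)\geq\prod_{l=1}^b k_l$.

$(b)$ If $q\geq2$ is an integer and $|C_l|\geq q^{k_l-1}$ for each $l$, then
\[
\beta(I)\geq\prod_{l=1}^b k_l!\,\Big(1-\frac1q\Big)^{k_l-1}.
\]
\end{proposition}

\begin{proof}
Call a pair of non-empty sets $A\subseteq N$ and $C\subseteq M$ a \textit{block} of $t$ if each user in $C$ has list $A$ and no other user streams an artist in $A$. By (\ref{core}), the artists in $A$ then receive exactly $|C|$ in total.

Let $(A,C)$ be a block of $t$ with $|A|\geq2$, and let $C'$ be a proper, possibly empty, subset of $C$. Choose $i\in A$ with $R_i(t)\leq|C|/|A|$. Obtain $t'\leq t$ by reducing the list of each user in $C\setminus C'$ to $\{i\}$, and the list of each user in $C'$ to $A\setminus\{i\}$. Then $(\{i\},C\setminus C')$ is a block of $t'$, so $R_i(t')=|C|-|C'|$.

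We can go from $t'$ back to $t$ by restoring the columns in $C$ one at a time. Each restored list contains $i$, so user monotonicity gives $I_i(t)\geq I_i(t')$. As $I_i=gR_i$,
\begin{equation}\label{step}
g(t)\geq|A|\Big(1-\frac{|C'|}{|C|}\Big)g(t').
\end{equation}
The other blocks of $t$ remain blocks of $t'$. If $C'\neq\varnothing$, then $(A\setminus\{i\},C')$ is also a block of $t'$.

Start from the problem with blocks $(A_l,C_l)$, and treat these blocks in turn, skipping those with $k_l=1$. For $(a)$, apply (\ref{step}) once to each block, with $C'=\varnothing$. For $(b)$, apply it $k_l-1$ times to block $l$, with $|C'|=q^{k_l-2},\dots,q,1$ successively. In these steps $|A|=k_l,\dots,2$ and $|C'|/|C|\leq1/q$. In both cases, multiplying the inequalities gives the bound.
\end{proof}

\subsection{The recursive index}

The fans index is monotonic, but Example \ref{ex} shows that it can underpay an artist when the other artists share their fans. We correct this by multiplying the number of fans of each artist by a measure of the overlap among the others.

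For each $t\in\mathcal{P}$, let $G_t(\varnothing)=1$. For each non-empty $T\subseteq N$, define, by induction on $|T|$,
\begin{equation}\label{rec}
G_t(T)=\max\left\{1,\ \max_{(s,B)}\ \frac{1}{c_s(B)}\sum_{k\in B}f_k(s)\,G_s(T\setminus\{k\})\right\}.
\end{equation}
The inner maximum ranges over the finitely many pairs with $s\in\mathcal{P}$, $s\leq t$, $B\subseteq T$ and $c_s(B)>0$. If there is no such pair, $G_t(T)=1$. The \textbf{recursive index} is
\[
Q_i(t)=f_i(t)\,G_t(N\setminus\{i\}).
\]

For $n=2$, this is the fans index. In Example \ref{ex}, $G_t(\{1,2\})=\frac53$ and $G_t(\{1,3\})=G_t(\{2,3\})=1$. Thus $Q(t)=(3,2,\frac53)$ and $R^Q(t)=(1.8,1.2,1)$.

\begin{theorem}\label{main}
The following statements hold.

$(a)$ The recursive index satisfies overall monotonicity, core selection and symmetry. For each $t\in\mathcal{P}$,
\[
m\leq\sum_{i\in N}Q_i(t)\leq n!\,m.
\]

$(b)$ If $q\geq2$ is an integer and $m\geq q^{n-1}$, each index satisfying user monotonicity and core selection has imbalance at least $n!\,(1-1/q)^{n-1}$.

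Consequently, for each $n$, both $\gamma(n,m)$ and $\gamma^u(n,m)$ are at most $n!$ and converge to $n!$ as $m\rightarrow\infty$.
\end{theorem}

\begin{proof}
$(a)$ We first record three consequences of (\ref{rec}).

First, $G_t(T)$ is non-decreasing in $t$, because the set of admissible pairs grows with $t$. So is $f_i(t)$. Hence $Q$ satisfies overall monotonicity.

Second, $f_k(s)\leq c_s(B)$ for each $k\in B$. Each expression in the inner maximum is thus at most $\sum_{k\in B}G_s(T\setminus\{k\})$. By induction on $|T|$,
\begin{equation}\label{size}
1\leq G_t(T)\leq|T|!\,.
\end{equation}

Third, for each $t\in\mathcal{P}$ and all $B\subseteq T\subseteq N$,
\begin{equation}\label{upper}
\sum_{k\in B}f_k(t)\,G_t(T\setminus\{k\})\leq c_t(B)\,G_t(T).
\end{equation}
Indeed, if $c_t(B)>0$, the pair $(t,B)$ is admissible. Otherwise, both sides are zero.

The main step is a matching inequality from below. We claim that, for each $t\in\mathcal{P}$ and all $S\subseteq T\subseteq N$,
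\begin{equation}\label{lower}
\sum_{i\in S}f_i(t)\,G_t(T\setminus\{i\})\geq v_t(S)\,G_t(T).
\end{equation}

We argue by induction on $|T|$, for all $t$ and $S$ simultaneously. If $T=\varnothing$, both sides are zero, as lists are non-empty. Let $T\neq\varnothing$. If $G_t(T)=1$, then (\ref{lower}) follows from (\ref{size}) and $\sum_{i\in S}f_i(t)\geq v_t(S)$.

Otherwise, let $(s,B)$ attain the maximum in (\ref{rec}). This pair is also admissible at $s$, so $G_s(T)=G_t(T)$. Replacing $t$ by $s$ therefore does not increase the left side of (\ref{lower}), and does not decrease its right side. It thus suffices to prove (\ref{lower}) at $s$. For the rest of this step, all quantities are evaluated at $s$, which we omit. By the choice of $(s,B)$, we have $c(B)>0$ and
\begin{equation}\label{tight}
\sum_{k\in B}f_k\,G(T\setminus\{k\})=c(B)\,G(T).
\end{equation}
We treat $S\cap B$ and $S\setminus B$ separately.

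Subtracting (\ref{upper}), applied to $B\setminus S$, from (\ref{tight}) gives
\[
\sum_{i\in S\cap B}f_i\,G(T\setminus\{i\})\geq\big(c(B)-c(B\setminus S)\big)G(T).
\]
A user whose list is contained in $S$, but not in $S\setminus B$, streams some artist in $B$ and none in $B\setminus S$. Hence $c(B)-c(B\setminus S)\geq v(S)-v(S\setminus B)$, and
\begin{equation}\label{inside}
\sum_{i\in S\cap B}f_i\,G(T\setminus\{i\})\geq\big(v(S)-v(S\setminus B)\big)G(T).
\end{equation}

Next, $S\setminus B\subseteq T\setminus\{k\}$ for each $k\in B$, and $B\subseteq T\setminus\{i\}$ for each $i\in S\setminus B$. Using (\ref{tight}), then the induction hypothesis for $T\setminus\{k\}$, and finally (\ref{upper}) for $T\setminus\{i\}$, we obtain
\begin{align*}
v(S\setminus B)\,c(B)\,G(T)&=\sum_{k\in B}f_k\;v(S\setminus B)\,G(T\setminus\{k\})\\
&\leq\sum_{k\in B}f_k\sum_{i\in S\setminus B}f_i\,G(T\setminus\{i,k\})\\
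&=\sum_{i\in S\setminus B}f_i\sum_{k\in B}f_k\,G(T\setminus\{i,k\})\\
&\leq c(B)\sum_{i\in S\setminus B}f_i\,G(T\setminus\{i\}).
\end{align*}
Dividing by $c(B)$ and combining with (\ref{inside}) proves (\ref{lower}).

Now take $T=N$. As $v_t(N)=c_t(N)=m$, inequalities (\ref{upper}) and (\ref{lower}) give $\sum_{i\in N}Q_i(t)=m\,G_t(N)$. The bounds on the total follow from (\ref{size}). Moreover, $R^Q(t)=Q(t)/G_t(N)$, so (\ref{lower}) is core selection.

Finally, (\ref{rec}) is invariant under relabeling artists. If two rows of $t$ are equal, exchanging them leaves $t$ unchanged. Hence $Q$ satisfies symmetry.

$(b)$ Apply Proposition \ref{blocks}$(b)$ with $A_1=N$ and $C_1=M$. The last statement of the theorem follows by letting $q$ grow.
\end{proof}

\begin{remark}\label{proportional}
Suppose each artist has a fan, and keep only the pair $(t,T)$ in (\ref{rec}). Then $T\mapsto\prod_{k\in T}f_k(t)/G_t(T)$ is the ratio potential of the game $c_t$, and the rewards are its proportional value (Ortmann, 2000; Feldman, 2002). Feldman (2002) shows that this value lies in the core of positive convex games. But the simplified index is not overall monotonic. With three artists and two users, changing the lists from $\{1,2\},\{3\}$ to $\{1,2\},\{1,3\}$ lowers the index of artist $3$ from $2$ to $\frac32$. Maximizing at each level of the recursion restores monotonicity, and (\ref{lower}) shows that the resulting rewards are in the core.
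\end{remark}

\begin{remark}\label{additive}
Let the set of users vary, and call an index additive if it is the sum of its values at the one-user problems given by the columns. If $n\geq3$, no additive index satisfies user monotonicity and core selection. In particular, no index in Theorem 4(a) of Berganti\~{n}os and Moreno-Ternero (2026) can replace $Q$.

To see this, let $w_j(A)>0$ be the total of the index when $j$ is the only user and has list $A$. By core selection, all of it goes to $A$. Core selection in two-user problems then gives $w_1(A)=w_2(\{3\})$ for each non-empty $A\subseteq\{1,2\}$. But user monotonicity requires $w_1(\{1,2\})\geq w_1(\{1\})+w_1(\{2\})$.
\end{remark}

\subsection{The envelope index}

With fewer users, a different index improves on the bound $n!$.

Assign each user to one artist in that user's list, and let $x_i$ be the number of users assigned to $i$. Let $X(t)$ be the finite set of vectors $x$ obtained in this way. For each non-empty $S\subseteq N$, let $X_S(t)$ consist of those $x\in X(t)$ with $\{i:x_i>0\}=S$. For $y\in\mathbb{R}_+^S$, define
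\[
h_t^S(y)=\max_{x\in X_S(t)}\ \prod_{k\in S}x_ke^{-x_ky_k},
\]
with $h_t^S=0$ if $X_S(t)$ is empty. The \textbf{envelope index} is
\[
J_i(t)=\sum_{S\subseteq N:\,i\in S}\ \int_{\mathbb{R}_+^{S\setminus\{i\}}}h_t^S(0,y_{-i})\,dy_{-i},
\]
where $(0,y_{-i})$ has $i$-th coordinate zero. For $S=\{i\}$, the term is $h_t^S(0)$.

\begin{theorem}\label{sizes}
The envelope index satisfies overall monotonicity, core selection and symmetry. Moreover, the following bounds hold.

$(a)$ If $m\geq n$ and $\Lambda=\min\{n,1+\ln(m/n)\}$, then
\[
\max\Big\{2^{\lfloor n/2\rfloor},\Big(\frac{\Lambda}{22}\Big)^n\Big\}\leq\gamma^u(n,m)\leq\gamma(n,m)\leq(4\Lambda)^n.
\]

$(b)$ If $m\leq n$, then
\[
\Big\lfloor\frac nm\Big\rfloor^m\leq\gamma^u(n,m)\leq\gamma(n,m)\leq\Big(\frac{2en}{m}\Big)^m.
\]
\end{theorem}

\begin{proof}
The sets $X_S(t)$ grow with $t$, and hence so do the functions $h_t^S$. This gives overall monotonicity. Symmetry follows from invariance under relabeling artists.

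We turn to core selection. Fix $t$, and $S$ with $X_S(t)\neq\varnothing$. The products associated with two distinct vectors in $X_S(t)$ coincide only on a hyperplane. Thus the maximizer defining $h_t^S(y)$ is unique for almost every $y$. For $x\in X_S(t)$, let $p_x\geq0$ be the integral of $h_t^S$ over the region where $x$ is the unique maximizer. On that region, $\partial h_t^S/\partial y_i=-x_ih_t^S$ for each $i\in S$. The function $h_t^S$ is Lipschitz and tends to zero as $y_i\rightarrow\infty$. By the fundamental theorem of calculus and Fubini's theorem,
\[
\int_{\mathbb{R}_+^{S\setminus\{i\}}}h_t^S(0,y_{-i})\,dy_{-i}=-\int_{\mathbb{R}_+^S}\frac{\partial h_t^S}{\partial y_i}(y)\,dy=\sum_{x\in X_S(t)}p_xx_i.
\]
The coordinates of each $x\in X(t)$ add up to $m$. Summing over $S$, we get
\begin{equation}\label{mix}
J(t)=\sum_{x\in X(t)}p_x\,x,\qquad g^J(t)=\sum_{x\in X(t)}p_x=\sum_{S\neq\varnothing}\int_{\mathbb{R}_+^S}h_t^S(y)\,dy.
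\end{equation}
Each product $\prod_{k\in S}x_ke^{-x_ky_k}$ integrates to $1$. Therefore,
\begin{equation}\label{count}
1\leq g^J(t)\leq|X(t)|\leq\binom{n+m-1}{m}.
\end{equation}
By (\ref{mix}), $R^J(t)$ is a convex combination of vectors in $X(t)$. Each of them gives each set $S$ at least $v_t(S)$. Hence $J$ satisfies core selection.

$(a)$ We start with the upper bound. Let $\lambda=n/m\in(0,1]$. For $z>0$, let
\[
\varphi(z)=\max_{a\geq1}\,ae^{-az}=\begin{cases}1/(ez)&\text{if }z\leq1,\\ e^{-z}&\text{if }z\geq1.\end{cases}
\]
Then $\int_\lambda^\infty\varphi(z)\,dz=(1+\ln(m/n))/e$. If $x\in X_S(t)$, then $x_k\geq1$ for each $k\in S$, and $\lambda\sum_{k\in S}x_k=n$. Thus,
\[
\prod_{k\in S}x_ke^{-x_ky_k}=e^n\prod_{k\in S}x_ke^{-x_k(y_k+\lambda)}\leq e^n\prod_{k\in S}\varphi(y_k+\lambda).
\]
By (\ref{mix}),
\[
g^J(t)\leq e^n\sum_{S\subseteq N}\Big(\frac{1+\ln(m/n)}{e}\Big)^{|S|}=\big(e+1+\ln(m/n)\big)^n.
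\]
As $g^J\geq1$, we obtain $\beta(J)\leq\big(4(1+\ln(m/n))\big)^n$. By Theorem \ref{main}, $\beta(Q)\leq n!\leq(4n)^n$. The better of the two indices gives $\gamma(n,m)\leq(4\Lambda)^n$.

For the first lower bound, apply Proposition \ref{blocks}$(a)$ to $\lfloor n/2\rfloor$ sets of at least two artists each.

For the second, let $\ell=\min\{n,1+\lfloor\log_2(m/n)\rfloor\}$. For $z\geq1$, we have $1+\lfloor\log_2z\rfloor\geq\max\{1,\ln z\}\geq(1+\ln z)/2$. Hence $\ell\geq\Lambda/2$. Partition $N$ into $b=\lceil n/\ell\rceil$ sets whose sizes $k_1,\dots,k_b$ differ by at most one. Each size is at most $\ell$. Each is also at least $\ell/2$. This is clear if $b=1$, as then $n=\ell$. If $b\geq2$, then $n\geq(b-1)\ell+1$, so $n/b\geq(\ell+1)/2$ and $\lfloor n/b\rfloor\geq\ell/2$.

As $m\geq n2^{\ell-1}$, we can partition $M$ into $b$ sets of at least $2^{\ell-1}$ users. Apply Proposition \ref{blocks}$(b)$ with $q=2$. Using $k!\geq(k/e)^k$, $k_l\geq\Lambda/4$ and $8e<22$,
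\[
\gamma^u(n,m)\geq\prod_{l=1}^b\frac{k_l!}{2^{k_l-1}}\geq\prod_{l=1}^b\Big(\frac{k_l}{2e}\Big)^{k_l}\geq\Big(\frac{\Lambda}{22}\Big)^n.
\]

$(b)$ By (\ref{count}), $\beta(J)\leq(e(n+m-1)/m)^m\leq(2en/m)^m$. For the lower bound, apply Proposition \ref{blocks}$(a)$ to $m$ sets of at least $\lfloor n/m\rfloor$ artists, with one user each.
\end{proof}

\section{Relaxing monotonicity}

Rewards are always budget balanced, so we now ask how close they can come to overall monotonicity. For $s,t\in\mathcal{P}$, the amount that artists lose in moving from $s$ to $t$ is
\[
D^I(s,t)=\sum_{i\in N}\max\{R^I_i(s)-R^I_i(t),0\}.
\]
A \textit{history} of $t$ is a finite sequence of problems $t^0\leq t^1\leq\dots\leq t^K=t$. The \textbf{cumulative loss} of $I$ at $t$ is
\[
W^I(t)=\max\sum_{k=1}^KD^I(t^{k-1},t^k),
\]
where the maximum ranges over all histories of $t$. It exists because repetitions add nothing and only finitely many problems lie below $t$. The rewards satisfy overall monotonicity if and only if $W^I$ is identically zero. Let $H_k=1+\frac12+\dots+\frac1k$ and
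\[
\Phi(t)=\sum_{j\in M}\big(H_{|L^j(t)|}-1\big).
\]
The number $\Phi(t)+m$ is the Hart--Mas-Colell potential of the game $c_t$, although the proof below does not rely on this.

\begin{theorem}\label{loss}
For each $t\in\mathcal{P}$, the following statements hold.

$(a)$ If $I$ satisfies core selection, then
\[
W^I(t)\geq\Phi(t)+\max_{i\in N}\big(R_i^I(t)-Sh_i(t)\big)\geq\Phi(t).
\]

$(b)$ $W^{Sh}(t)=\Phi(t)$.

Consequently, among indices satisfying core selection, an index minimizes the cumulative loss at $t$ only if $R^I(t)=Sh(t)$. It does so at every problem if and only if $R^I=Sh$.
\end{theorem}

\begin{proof}
$(a)$ Both $R(t)$ and $Sh(t)$ add up to $m$. Hence the maximum in the statement is non-negative, and it is zero only if $R(t)=Sh(t)$. We prove the first inequality by induction on $\sum_{j\in M}|L^j(t)|$.

Let $A$ be the set of artists who belong to some list of size at least two. If $i\notin A$, then $v_t(\{i\})=c_t(\{i\})$, and (\ref{core}) gives $R_i(t)=Sh_i(t)$. If $A=\varnothing$, then $R(t)=Sh(t)$ and $\Phi(t)=0$, so the inequality holds.

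Otherwise, the differences $R_i(t)-Sh_i(t)$ add up to zero over $A$ and vanish outside $A$. Their maximum is therefore attained at some $i\in A$. Obtain $t'\leq t$ by removing $i$ from each list of size at least two. Then $v_{t'}(\{i\})=c_{t'}(\{i\})=v_t(\{i\})$, so $R_i(t')=v_t(\{i\})$ by (\ref{core}). As total losses equal total gains,
\[
D^I(t',t)\geq R_i(t)-v_t(\{i\}).
\]
On the other hand,
\[
\Phi(t)-\Phi(t')=\sum_{j:\,i\in L^j(t),\ |L^j(t)|\geq2}\frac1{|L^j(t)|}=Sh_i(t)-v_t(\{i\}).
\]
Each history of $t'$ extends to a history of $t$, and $W^I(t')\geq\Phi(t')$ by the induction hypothesis. Thus,
\[
W^I(t)\geq\Phi(t')+R_i(t)-v_t(\{i\})=\Phi(t)+R_i(t)-Sh_i(t).
\]

$(b)$ Let $s\leq s'$, and suppose the list of user $j$ has size $a$ at $s$ and size $b$ at $s'$. Each of the $a$ original artists loses $\frac1a-\frac1b$ of this subscription. These losses add up to $(b-a)/b\leq H_b-H_a$. The loss of an artist is at most the sum of that artist's losses across users, so $D^{Sh}(s,s')\leq\Phi(s')-\Phi(s)$. Summing along a history and using $\Phi\geq0$ gives $W^{Sh}(t)\leq\Phi(t)$. As $Sh$ satisfies core selection, $(a)$ gives the reverse inequality.

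The final statement follows from $(a)$ and $(b)$, because $W^I$ depends only on $R^I$.
\end{proof}

\begin{remark}
Core selection cannot be dropped from Theorem \ref{loss}, as the egalitarian index has no losses. The cumulative loss of the Shapley index never exceeds $m(H_n-1)$. In contrast, that of each pairwise homogeneous index, including pro-rata and user-centric, is unbounded for fixed $n$ and $m$. Indeed, in the proof of Proposition \ref{bench}$(b)$, artist $2$ loses $m/6$ at each move from $t(a,a)$ to $t(2a,a)$.
\end{remark}

\section{Conclusions}

We have measured how far the egalitarian characterization of Berganti\~{n}os and Moreno-Ternero (2026) must be relaxed to admit rewards in the core. If overall or user monotonicity is kept, the least bound on imbalance that holds for any number of users is exactly $n!$, against $n$ when only null artist is required. If budget balance is kept, the least cumulative loss at problem $t$ is exactly $\Phi(t)$, and attaining it requires the Shapley rewards. Thus, although pro-rata satisfies more monotonicity axioms than the Shapley index, their ranking is reversed when we compare worst-case cumulative losses in rewards.

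Our two constructions show what is attainable, but we do not claim that they can be computed efficiently. Whether the factor $n!$ can be achieved in polynomial time remains open. So does the exact value of $\gamma(n,m)$ for general finite $m$, which Theorem \ref{sizes} determines only up to a constant in the base of the exponential.

\end{document}
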